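\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\newcommand{\e}{\mathbf{e}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\bnu}{\boldsymbol{\nu}}

\title{A Short Stability Proof for Barycenter Path Following\\ of Underactuated USVs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Eek, Pettersen, Ruud and Krogstad on line-of-sight path following for the barycenter of two underactuated unmanned surface vessels (USVs) in a constant ocean current. One change of variables replaces their three lemmas. Under their curvature condition, and for surge references that are bounded, bounded away from zero and of bounded rate, it shows that the sway velocities are bounded for every positive lookahead parameter. Their lower bound on this parameter is therefore not needed.

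Uniform semiglobal exponential stability (USGES) then follows from a scalar inequality, on the two premises that the original proof also uses: the heading controller remains well defined, and the autopilot errors decay exponentially. We give sufficient conditions for both premises and show that neither can be omitted.
\end{abstract}

\section{INTRODUCTION}

A surface vessel without side thrust slides sideways when it turns. A guidance law can compensate by adjusting the heading, but the adjustment is itself a turn and feeds back into the sway motion. A stability proof for curved path following has to show that this loop stays bounded. In a formation, the loops of the vessels are also coupled through the common guidance law.

For one vessel, bounded sway under a bound on the path curvature is obtained in \cite{Belleter2016} with a hierarchical controller. Line-of-sight (LOS) guidance in an ocean current is treated in \cite{Belleter2019}, where the lookahead distance grows with the path following error.

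Eek, Pettersen, Ruud and Krogstad \cite{Eek2020} apply such a guidance law to the barycenter of two vessels, as one task of a null-space-based formation controller. Their Theorem~1 states that the errors of this task are USGES, with bounded sway and estimation errors, if
\begin{equation}
\kappa_{\max}X_{\max}<Y_{\min} \label{eq:curv}
\end{equation}
and
\begin{equation}
\mu>\frac{4X_{\max}}{Y_{\min}-\kappa_{\max}X_{\max}}. \label{eq:mu}
\end{equation}
Here $\kappa_{\max}$ bounds the curvature, $X_{\max}$ bounds the coupling from yaw to sway, $Y_{\min}$ is the least sway damping, and $\mu$ is the lookahead parameter. The proof rests on a forward completeness lemma and on two boundedness lemmas, which expand the desired yaw rate term by term. It then quotes exponential stability of the autopilots from \cite{Moe2016} and applies the cascade theory of \cite{Pettersen2017}. The extension to underwater vehicles in \cite{Matous2021} has the same three lemmas and also bounds the lookahead distance from below. We know of no shorter argument in the literature.

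The proof in this paper starts from the fact that the heading \emph{relative to the path} is bounded, since it consists of two arctangents and an autopilot error. Subtracting a multiple of this angle from the sway velocity changes the velocity by a bounded amount. In the sway equation, it replaces the turning rate of the vessel by the turning rate of the path, which \eqref{eq:curv} controls directly. Condition \eqref{eq:mu}, the analysis near manifolds and the cascade theorem are then not needed. As in \cite{Eek2020}, the exponential estimate requires exponentially convergent autopilots, and it holds for as long as the heading controller is defined.

Removing an input from the internal dynamics by a change of variables is the classical normal form idea \cite{Isidori1995}. A related use of the sway equation, for control design, is the zero-sideslip point of \cite{PettersenKrstic2026}. Our Lyapunov function for the autopilots is the usual one of adaptive control, cf.\ \cite{Moe2016}, and the one for the path following error is that of \cite{Eek2020}. The new part is the sway estimate.

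Sections II--IV recall the model, the objective and the control system of \cite{Eek2020}. Section V proves the theorem from two lemmas, whose proofs are in the Appendix. Section VI shows why the two premises are needed, and Section VII concludes.

\section{VESSEL MODEL}

Vessel $i\in\{1,2\}$ has position $\p_i\in\mathbb{R}^2$, heading $\psi_i$, surge and sway velocities $u_i,v_i$, and yaw rate $r_i$. Angles are real numbers and are not reduced modulo $2\pi$. We drop the index when discussing a single vessel. With $\R(\psi)$ the planar rotation matrix, the model \cite[Eq.~(4)]{Eek2020} is
\begin{subequations}\label{eq:model}
\begin{align}
\dot\p&=\R(\psi)[u,v]^T,\qquad \dot\psi=r,\\
\dot u&=F_u(u,v,r)-d\,u+\bphi_u^T\bth_u+\tau_u,\\
\dot v&=X(u,u_c)\,r+Y(u,u_c)(v-v_c), \label{eq:sway}\\
\dot r&=F_r(u,v,r)+\bphi_r^T\bth_r+\tau_r.
\end{align}
\end{subequations}
The inputs are $\tau_u,\tau_r$, the constant $d\ge0$ is the linear surge damping, and $\bth_u,\bth_r$ are unknown constant vectors. The constant current $\mathbf{V}_c\in\mathbb{R}^2$ has body-frame components $[u_c,v_c]^T=\R(\psi)^T\mathbf{V}_c$, so that
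\begin{equation}
\dot v_c=-u_c\,r. \label{eq:vc}
\end{equation}
From the explicit expressions in \cite{Eek2020} we use only the following facts. The functions $F_u,F_r$ and the regressors $\bphi_u,\bphi_r$ are smooth in $(u,v,r,\psi)$, the regressors are periodic in $\psi$, and $X,Y$ are affine:
\begin{equation}
X(u,u_c)=a_xu+b_xu_c+c_x,\qquad Y(u,u_c)=a_yu+b_yu_c+c_y. \label{eq:affine}
\end{equation}
We abbreviate $X_i=X(u_i,u_{c,i})$ and $Y_i=Y(u_i,u_{c,i})$.

\begin{assumption}\label{as:ref}
The surge references $u_{d,i}(t)$ are smooth, have bounded first derivatives, and take values in an interval $[u_{\min},u_{\max}]$ with $u_{\min}>0$.
\end{assumption}

\begin{assumption}\label{as:XY}
For $u\in[u_{\min},u_{\max}]$ and $|u_c|\le\|\mathbf{V}_c\|$, we have $|X(u,u_c)|\le X_{\max}$ and $Y(u,u_c)\le-Y_{\min}<0$.
\end{assumption}

Both assumptions come from \cite{Eek2020}. The upper bounds in Assumption~\ref{as:ref} are used there in the proof of Lemma~1, and the lower bound makes the rate in Eq.~(42) uniform. Assumption~\ref{as:XY} consists of Assumption~4 and the definition of $X_{\max}$ there, required here only at the reference speeds.

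\section{CONTROL OBJECTIVES}

Let $\p_p(\theta)$, $\theta\in\mathbb{R}$, be a smooth path parametrized by arc length. Its tangent angle is $\gamma_p(\theta)$, and its curvature $\kappa=d\gamma_p/d\theta$ satisfies $|\kappa|\le\kappa_{\max}$. The barycenter and the desired total speeds are
\[
\p_b=\tfrac12(\p_1+\p_2),\qquad U_{d,i}=\sqrt{u_{d,i}^2+v_i^2},\qquad U_d=\tfrac12(U_{d,1}+U_{d,2}).
\]
The barycenter follows the path at the desired speed if its position and velocity errors in the path frame,
\begin{equation}
\e=[x,y]^T=\R(\gamma_p)^T\big(\p_b-\p_p(\theta)\big),\qquad
\tilde\bnu=\R(\gamma_p)^T\dot\p_b-[U_d,0]^T, \label{eq:errors}
\end{equation}
tend to zero. Like \cite[Theorem~1]{Eek2020}, our result concerns this task alone. It does not cover the collision avoidance and formation keeping tasks.

\section{CONTROL SYSTEM}

All gains below are positive constants. They may differ between the vessels, which we suppress in the notation.

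\subsection{Surge and Yaw Controllers}

Let $\tilde u=u-u_d$, $\tilde\psi=\psi-\psi_d$ and $s=\dot{\tilde\psi}+\lambda\tilde\psi$. The autopilots \cite[Eqs.~(8)--(9)]{Eek2020}, which are due to \cite{Moe2016}, are
\begin{subequations}\label{eq:autopilots}
\begin{align}
\tau_u&=-F_u+d\,u_d-\bphi_u^T\hat\bth_u+\dot u_d-k_u\tilde u-k_e\sign(\tilde u),
&\dot{\hat\bth}_u&=\gamma_u\bphi_u\tilde u,\\
\tau_r&=-F_r-\bphi_r^T\hat\bth_r+\ddot\psi_d-\lambda\dot{\tilde\psi}-k_\psi\tilde\psi-k_rs-k_d\sign(s),
&\dot{\hat\bth}_r&=\gamma_r\bphi_rs. \label{eq:taur}
\end{align}
\end{subequations}
We call $k_e$ and $k_d$ the switching gains.

\subsection{Path Parametrization and Guidance Law}

The path variable and the heading references are given by \cite[Eqs.~(14), (21), (24)]{Eek2020}:
\begin{align}
\dot\theta&=[1,0]\,\R(\gamma_p)^T\dot\p_b+\frac{k_\theta x}{\sqrt{1+x^2}}, \label{eq:theta}\\
\psi_{d,i}&=\gamma_p-\sigma-\beta_i,\qquad \sigma=\arctan\frac{y}{\Delta},\qquad \beta_i=\arctan\frac{v_i}{u_{d,i}}, \label{eq:los}
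\end{align}
where $\Delta=\sqrt{\mu+\|\e\|^2}$ and $\mu>0$. The heading relative to the path is thus
\begin{equation}
\delta_i\triangleq\psi_i-\gamma_p=\tilde\psi_i-\sigma-\beta_i. \label{eq:delta}
\end{equation}
Rotating $[u_i,v_i]^T=U_{d,i}[\cos\beta_i,\sin\beta_i]^T+[\tilde u_i,0]^T$ by $\delta_i$ and averaging over $i$ gives
\begin{equation}
\R(\gamma_p)^T\dot\p_b=U_d\begin{bmatrix}\cos\sigma\\-\sin\sigma\end{bmatrix}+\mathbf{g},\qquad
\|\mathbf{g}\|\le\frac12\sum_{i=1}^2\big(U_{d,i}|\tilde\psi_i|+|\tilde u_i|\big). \label{eq:g}
\end{equation}
Differentiating \eqref{eq:delta}, inserting \eqref{eq:sway} and collecting the terms in $r_i$ gives
\begin{equation}
C_ir_i=\kappa\dot\theta-\dot\sigma+s_i-\lambda\tilde\psi_i+\frac{\dot u_{d,i}v_i-u_{d,i}Y_i\,(v_i-v_{c,i})}{U_{d,i}^2},\qquad
C_i\triangleq1+\frac{u_{d,i}X_i}{U_{d,i}^2}. \label{eq:yaw}
\end{equation}

\begin{remark}\label{rem:C}
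The signal $\dot\psi_{d,i}$ contains the term $(1-C_i)r_i$. Hence $\tau_r$ appears on both sides of \eqref{eq:taur}, and the control law is defined only where $C_i\neq0$. The corresponding requirement is Condition~1 in the arXiv version of \cite{Belleter2019}, and it is tacit in \cite{Eek2020}. A sufficient condition is $u_{d,i}+X_i\ge\eta>0$, because then
\[
C_i=\frac{v_i^2+u_{d,i}(u_{d,i}+X_i)}{v_i^2+u_{d,i}^2}\ge\min\{1,\eta/u_{\max}\}.
\]
\end{remark}

\section{CLOSED-LOOP ANALYSIS}

Let $\z$ collect the autopilot errors $(\tilde u_i,\tilde\psi_i,s_i)$ of both vessels. Let $\tilde\bth$ collect their estimation errors $\tilde\bth_{u,i}=\hat\bth_{u,i}-\bth_u$ and $\tilde\bth_{r,i}=\hat\bth_{r,i}-\bth_r$. With $g_2$ the second entry of $\mathbf{g}$, equations \eqref{eq:model} and \eqref{eq:errors}--\eqref{eq:g} give
\begin{subequations}\label{eq:cl}
\begin{align}
\dot x&=-\frac{k_\theta x}{\sqrt{1+x^2}}+\kappa\dot\theta y,\qquad
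\dot y=-\frac{U_d\,y}{\sqrt{\Delta^2+y^2}}-\kappa\dot\theta x+g_2, \label{eq:cl-e}\\
\dot{\tilde u}_i&=-(d+k_u)\tilde u_i-\bphi_{u,i}^T\tilde\bth_{u,i}-k_e\sign(\tilde u_i), \label{eq:cl-u}\\
\dot{\tilde\psi}_i&=-\lambda\tilde\psi_i+s_i,\qquad
\dot s_i=-k_\psi\tilde\psi_i-k_rs_i-\bphi_{r,i}^T\tilde\bth_{r,i}-k_d\sign(s_i), \label{eq:cl-s}\\
\dot{\tilde\bth}_{u,i}&=\gamma_u\bphi_{u,i}\tilde u_i,\qquad
\dot{\tilde\bth}_{r,i}=\gamma_r\bphi_{r,i}s_i, \label{eq:cl-th}\\
\dot v_i&=X_ir_i+Y_i\,(v_i-v_{c,i}), \label{eq:cl-v}
\end{align}
\end{subequations}
with $\dot\theta$ from \eqref{eq:theta} and $r_i$ from \eqref{eq:yaw}. This is the system \cite[Eq.~(35)]{Eek2020}, where $\e$ and $\z$ correspond to $\tilde{\mathbf X}_1$ and $\tilde{\mathbf X}_2$.

By a \emph{solution} we mean a maximal Filippov solution in the open set $C_1C_2\ne0$, so $\sign(0)$ may take any value in $[-1,1]$. Its interval of existence is $[t_0,T)$, and differential relations hold almost everywhere. Solutions exist from every point of this set, and a solution with $T<\infty$ cannot remain in a compact subset of it \cite[\S7]{Filippov1988}. A solution is \emph{regular} if $\inf_{t,i}|C_i|>0$.

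Fix any $B>0$ and consider the solutions with
\begin{equation}
\|(\e,\z,\tilde\bth,v_1,v_2)(t_0)\|\le B. \label{eq:ball}
\end{equation}
The letter $c$ denotes a positive constant that may change from one occurrence to the next. It depends only on $B$, the model, the bounds in Sections II and III, $\mu$, and the gains other than $k_e,k_d$. In particular, it does not depend on $t_0$, $T$ or $\theta(t_0)$.

The property of the autopilots that \cite{Eek2020} quotes from \cite[Proposition~1]{Moe2016} is the estimate
\begin{equation}
\|\z(t)\|\le K\|\z(t_0)\|\exp\big(-\ell(t-t_0)\big),\qquad t\in[t_0,T), \label{eq:E}
\end{equation}
with constants $K,\ell>0$. The two lemmas below do not assume it.

\begin{lemma}[Autopilot Errors]\label{lem:auto}
Every solution with \eqref{eq:ball} satisfies
\begin{equation}
\|\z\|+\|\tilde\bth\|\le c,\qquad \int_{t_0}^{T}\|\z\|^2\,dt\le c. \label{eq:L2}
\end{equation}
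It also satisfies \eqref{eq:E}, with $K,\ell$ depending only on $d,k_u,k_\psi,k_r,\lambda$, provided that along it
\begin{equation}
|\bphi_{u,i}^T\tilde\bth_{u,i}|\le k_e,\qquad |\bphi_{r,i}^T\tilde\bth_{r,i}|\le k_d,\qquad i=1,2. \label{eq:dom}
\end{equation}
\end{lemma}
\begin{IEEEproof}
See part A of the Appendix.
\end{IEEEproof}

\begin{lemma}[Boundedness of the Sway Velocities]\label{lem:sway}
Let Assumptions \ref{as:ref}--\ref{as:XY} and \eqref{eq:curv} hold, and let $\mu>0$. Then every solution with \eqref{eq:ball} satisfies $|v_i|\le c$ and $|C_ir_i|\le c$ for $i=1,2$.
\end{lemma}
\begin{IEEEproof}
See part B of the Appendix.
\end{IEEEproof}

\begin{theorem}\label{th:main}
Let two vessels \eqref{eq:model} be controlled by \eqref{eq:autopilots}--\eqref{eq:los}, with any positive gains and any $\mu>0$. Let Assumptions \ref{as:ref}--\ref{as:XY} and the curvature condition \eqref{eq:curv} hold. For every $B>0$, the solutions with \eqref{eq:ball} have the following properties.
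\begin{enumerate}
\item[(a)] The errors $\e,\z,\tilde\bth$ and the sway velocities are bounded by $c$. Every regular solution exists for all $t\ge t_0$ and satisfies $(\e,\z,\tilde\bnu)\to\mathbf{0}$, so its barycenter follows the path at the speed $U_d$.
\item[(b)] If the autopilots satisfy \eqref{eq:E}, then the origin $(\e,\z)=\mathbf{0}$ is USGES. Precisely, for given $B,K,\ell$ there are $k,\alpha>0$ such that every solution with \eqref{eq:ball} and \eqref{eq:E} satisfies
\begin{equation}
\|(\e,\z,\tilde\bnu)(t)\|\le k\,\|(\e,\z)(t_0)\|\exp\big(-\alpha(t-t_0)\big),\qquad t\in[t_0,T). \label{eq:usges}
\end{equation}
\item[(c)] For every $C_{\min}>0$ there is $k^*=k^*(B,C_{\min})$ with the following property. If $k_e,k_d\ge k^*$, then \eqref{eq:E} and \eqref{eq:usges} hold with $T=\infty$ on every solution along which $|C_1|,|C_2|\ge C_{\min}$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
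By Lemmas \ref{lem:auto} and \ref{lem:sway}, $\z$, $\tilde\bth$ and $v_i$ are bounded by $c$. Hence $u_{\min}\le U_d\le c$. Since $|\sigma|\le|y|/\sqrt\mu$, equation \eqref{eq:g} gives
\begin{equation}
\|\mathbf{g}\|\le c\|\z\|,\qquad \|\tilde\bnu\|\le U_d|\sigma|+\|\mathbf{g}\|\le c\,(\|\e\|+\|\z\|). \label{eq:nu}
\end{equation}

Put $\rho=\|\e\|$ and $q=\min\{k_\theta,\,u_{\min}/\sqrt{\mu+2}\}$. The curvature terms of \eqref{eq:cl-e} cancel in $\rho\dot\rho=x\dot x+y\dot y$. Moreover, $\sqrt{1+x^2}\le1+\rho$ and $\sqrt{\Delta^2+y^2}\le\sqrt{\mu+2}\,(1+\rho)$. Therefore
\begin{equation}
\dot\rho\le-\frac{q\rho}{1+\rho}+c\|\z\|. \label{eq:rho}
\end{equation}
This includes the set where $\rho=0$, since $\dot\rho=0$ almost everywhere on it. For $\rho\ge1$, the right side of \eqref{eq:rho} is at most $-q/2+c\|\z\|\le c^2\|\z\|^2/(2q)$. Integrating and using \eqref{eq:L2} shows that $\max\{\rho,1\}\le c$. Thus $q/(1+\rho)\ge\alpha_0$ for a constant $\alpha_0>0$, and for every $\alpha\in(0,\alpha_0]$ inequality \eqref{eq:rho} yields
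\begin{equation}
\rho(t)\le\rho(t_0)\exp\big(-\alpha(t-t_0)\big)+c\int_{t_0}^t\exp\big(-\alpha(t-\tau)\big)\|\z(\tau)\|\,d\tau. \label{eq:conv}
\end{equation}

(a) The bounds have been shown, and $\dot\theta$ is bounded by \eqref{eq:theta}. A regular solution with $T<\infty$ would therefore remain in a compact subset of $\{C_1C_2\neq0\}$, so $T=\infty$. Along a regular solution, Lemma~\ref{lem:sway} bounds $r_i$, and hence the regressors and $\dot\z$. A square integrable function with bounded derivative tends to zero (Barbalat's lemma), so $\z\to\mathbf{0}$. Then $\e\to\mathbf{0}$ by \eqref{eq:conv}, and $\tilde\bnu\to\mathbf{0}$ by \eqref{eq:nu}.

(b) Take $\alpha=\min\{\alpha_0,\ell/2\}$ and insert \eqref{eq:E} into \eqref{eq:conv}:
\[
\rho(t)\le\Big(\rho(t_0)+\frac{2cK}{\ell}\|\z(t_0)\|\Big)\exp\big(-\alpha(t-t_0)\big).
\]
Together with \eqref{eq:E} and \eqref{eq:nu}, this is \eqref{eq:usges}.

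(c) The lemmas bound $u_i$, $v_i$ and $\tilde\bth$ by $c$, and $r_i$ by $c/C_{\min}$, where $c$ is independent of $k_e,k_d$. The left sides of \eqref{eq:dom} are therefore bounded by a number $k^*$ that is independent of $k_e,k_d$. For $k_e,k_d\ge k^*$, Lemma~\ref{lem:auto} gives \eqref{eq:E}, and parts (a) and (b) apply.
\end{IEEEproof}

\begin{remark}
The proof of \cite[Theorem~1]{Eek2020} takes the control law to be defined throughout and takes \eqref{eq:E} as known. On these same premises, parts (a) and (b) give every conclusion of that theorem, without \eqref{eq:mu}. The premises are not listed in its statement, but Section~\ref{sec:examples} shows that the statement fails without them. Our constants depend on a bound for the initial sway velocities and estimation errors. So do those of \cite{Eek2020}, through the factor $\zeta_1(U_{d,1},U_{d,2})$ in its Eq.~(31b).
\end{remark}

\begin{remark}
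Dropping \eqref{eq:mu} also closes a gap. The proof of \cite[Lemma~3]{Eek2020} needs $\Delta$ to exceed the right side of \eqref{eq:mu}. On the path, however, $\Delta=\sqrt\mu$, so \eqref{eq:mu} does not ensure this when $\mu>1$.
\end{remark}

\section{EXAMPLES}\label{sec:examples}

\subsection{The Heading Controller Can Become Singular}

Take a straight path, no current and $u_{d,i}=1$. Let $X(1,0)=-2$ and $Y(1,0)=-1$, which in the model of \cite{Eek2020} corresponds to $m_{23}=d_{23}=0$ and $m_{11}=2m_{22}=2d_{22}$. Condition \eqref{eq:curv} holds, and $\mu$ may be as large as we like. Start with $\e,\z,\tilde\bth$ equal to zero and $v_1=v_2=2$. These errors remain zero, by the proof of Lemma~\ref{lem:auto} and by \eqref{eq:conv}. Equations \eqref{eq:yaw} and \eqref{eq:cl-v} then reduce to
\[
r_i=\frac{v_i}{v_i^2-1},\qquad \dot v_i=-v_i\,\frac{v_i^2+1}{v_i^2-1}.
\]
Thus $v_i$ decreases to $1$ in finite time, while $C_i\to0$ and $r_i\to\infty$. Conditions \eqref{eq:curv} and \eqref{eq:mu} alone therefore do not give existence for all time.

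\subsection{Exponential Stability Needs a Premise on the Autopilots}

Fix any gains, and start with $(\e,\z)=\mathbf{0}$ at a point where $C_1C_2\ne0$. In the model of \cite{Eek2020} with positive surge damping, $\bphi_{u,1}\ne\mathbf{0}$ there. We may therefore choose the initial estimate so that $|\bphi_{u,1}^T\tilde\bth_{u,1}|>k_e$. By continuity this inequality persists for a short time, and by \eqref{eq:cl-u} the error $\tilde u_1$ cannot stay at zero. The origin is then not an equilibrium, so \eqref{eq:E} and \eqref{eq:usges} both fail. In particular, the threshold $k^*$ in Theorem~\ref{th:main}(c) has to depend on $B$.

\section{CONCLUSION}

Under Assumptions \ref{as:ref}--\ref{as:XY}, the curvature condition alone bounds the sway velocities in the barycenter task of \cite{Eek2020}, for all positive gains and lookahead parameters. The reason is that the guidance law keeps each heading within a bounded angle of the path tangent. When the heading controller stays nonsingular and the autopilot errors decay exponentially, one scalar inequality turns this bound into USGES.

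\appendix

\subsection{Proof of Lemma \ref{lem:auto}}

Define
\[
W_0=\frac12\sum_{i=1}^2\big(\tilde u_i^2+k_\psi\tilde\psi_i^2+s_i^2\big),\qquad
W=W_0+\frac12\sum_{i=1}^2\Big(\frac{\|\tilde\bth_{u,i}\|^2}{\gamma_u}+\frac{\|\tilde\bth_{r,i}\|^2}{\gamma_r}\Big),
\]
and let $k_0=\min\{d+k_u,\,\lambda k_\psi,\,k_r\}$. By \eqref{eq:cl-u} and \eqref{eq:cl-s},
\[
\dot W_0\le-k_0\|\z\|^2-\sum_{i=1}^2\Big(k_e|\tilde u_i|+\tilde u_i\bphi_{u,i}^T\tilde\bth_{u,i}+k_d|s_i|+s_i\bphi_{r,i}^T\tilde\bth_{r,i}\Big).
\]
In $\dot W$, the update laws \eqref{eq:cl-th} cancel the regressor terms. Hence $\dot W\le-k_0\|\z\|^2$, and integration gives \eqref{eq:L2}. Under \eqref{eq:dom} the sum above is nonnegative, so $\dot W_0\le-k_0\|\z\|^2$. Since $W_0$ is a positive definite quadratic form in $\z$, this gives \eqref{eq:E}. \hfill$\blacksquare$

\subsection{Proof of Lemma \ref{lem:sway}}

By Lemma~\ref{lem:auto}, the quantities $u_i$, $X_i$, $Y_i$ are bounded by $c$. By \eqref{eq:delta}, also $|\delta_i|\le|\tilde\psi_i|+\pi\le c$. Put $\bar v=\max_i|v_i|$. Since $\|\dot\p_i\|\le|u_i|+|v_i|$, the update law \eqref{eq:theta} gives
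\begin{equation}
|\dot\theta|\le\bar v+c. \label{eq:thetabound}
\end{equation}

\emph{A rough bound on the yaw rate.} By \eqref{eq:cl-e}, \eqref{eq:g} and \eqref{eq:thetabound},
\[
\|\dot\e\|\le c(1+\bar v)(1+\|\e\|)\le c(1+\bar v)\Delta.
\]
As $|y|\le\Delta$ and $|\dot\Delta|\le\|\dot\e\|$, it follows that $|\dot\sigma|\le|\frac{d}{dt}(y/\Delta)|\le2\|\dot\e\|/\Delta\le c(1+\bar v)$. With $U_{d,i}\ge u_{\min}$, equation \eqref{eq:yaw} now gives
\begin{equation}
|C_ir_i|\le c(1+\bar v). \label{eq:rbound}
\end{equation}
The size of this constant will not matter, because below $r_i$ is multiplied by $\tilde u_i$.

\emph{The change of variables.} Define
\begin{equation}
w_i\triangleq v_i+b_xv_{c,i}-X(u_{d,i},0)\,\delta_i, \label{eq:w}
\end{equation}
so that $|w_i-v_i|\le c$. By \eqref{eq:affine}, $X_i=X(u_{d,i},0)+b_xu_{c,i}+a_x\tilde u_i$. Differentiating \eqref{eq:w} with \eqref{eq:cl-v}, \eqref{eq:vc} and $\dot\delta_i=r_i-\kappa\dot\theta$ therefore gives
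\begin{equation}
\dot w_i=X(u_{d,i},0)\,\kappa\dot\theta+Y_i\,(v_i-v_{c,i})+a_x\big(\tilde u_ir_i-\dot u_{d,i}\delta_i\big). \label{eq:wdot}
\end{equation}

\emph{The estimate.} Since $|C_i-1|\le c/U_{d,i}^2$ and $|w_i-v_i|\le c$, there is a constant $M_0\in[1,c]$ such that $|w_i|\ge M_0$ implies $C_i\ge\frac12$. Let
\[
M=\max\{|w_1|,|w_2|,M_0\},\qquad \varepsilon=Y_{\min}-\kappa_{\max}X_{\max}>0.
\]
The function $M$ is locally absolutely continuous, and $\bar v\le M+c$.

At almost every time with $M>M_0$, there is an $i$ with $M=|w_i|$ and $\dot M=\sign(w_i)\dot w_i$. For this $i$ we have $C_i\ge\frac12$, so \eqref{eq:rbound} gives $|r_i|\le cM$. Assumption~\ref{as:XY} gives $|X(u_{d,i},0)|\le X_{\max}$ and $Y_i\le-Y_{\min}+|a_y||\tilde u_i|$. Also, $v_i-v_{c,i}$ differs from $w_i$ by at most $c$. Inserting these bounds and \eqref{eq:thetabound} into \eqref{eq:wdot}, and then using Young's inequality, we get
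\[
\dot M\le\kappa_{\max}X_{\max}M-Y_{\min}M+c\|\z\|M+c
\le\Big(-\frac\varepsilon2+c\|\z\|^2\Big)M+c.
\]
At almost every time with $M=M_0$ we have $\dot M=0$, so the final bound holds there as well once $c\ge\varepsilon M_0$. Gronwall's inequality gives
\[
M(t)\le\Big(M(t_0)+\frac{2c}{\varepsilon}\Big)\exp\Big(c\int_{t_0}^T\|\z\|^2\,d\tau\Big),
\]
and by \eqref{eq:L2} the right side is bounded by a constant. Hence $\bar v\le c$, and \eqref{eq:rbound} gives $|C_ir_i|\le c$. \hfill$\blacksquare$

\end{document}
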